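\documentclass{svmult}

\usepackage{amsmath,amssymb}

\begin{document}

\title*{A Short Proof of the Higher-Order\\ Euler-Lagrange Equation on Time Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\institute{}

\maketitle

\begin{abstract}
We give a short proof of the Euler-Lagrange equation of Ferreira and Torres
for variational problems with delta derivatives of any order, on time scales
whose forward jump operator is affine. If the Lagrangian and its first partial
derivatives in the state variables are continuous, one telescoping identity
yields the equation as a first-order system. The usual form follows whenever
the derivatives that appear in it exist.
\end{abstract}


\section{Introduction}

The Euler-Lagrange equation for first-order variational problems on a time
scale $\mathbb{T}$ goes back to Bohner \cite{B} and to Hilscher and Zeidan
\cite{HZ04}. Ferreira and Torres \cite{FT} took up the problem of order
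$r\geq 1$,
\begin{equation}
\label{P}\tag{P}
\begin{gathered}
\mathcal{L}[y]=\int_a^{c}
L\bigl(t,y^{\sigma^r}(t),y^{\sigma^{r-1}\Delta}(t),\ldots,y^{\Delta^r}(t)\bigr)\,\Delta t
\longrightarrow\min,\\
y^{\Delta^j}(a)=y_a^j,\qquad y^{\Delta^j}(c)=y_b^j,\qquad j=0,\ldots,r-1,
\end{gathered}
\end{equation}
where $a=\min\mathbb{T}$, $b=\max\mathbb{T}$, $c=\rho^{r-1}(b)$, and $y$ takes
values in $\mathbb{R}^n$. Their main theorem concerns a sufficiently smooth
Lagrangian $L(t,u_0,\ldots,u_r)$ and a time scale on which
$\sigma(t)=a_1t+a_0$. It states that a weak local minimum satisfies
\begin{equation}
\label{EL}\tag{EL}
\sum_{i=0}^{r}(-1)^i\left(\frac{1}{a_1}\right)^{\frac{i(i-1)}{2}}f_i^{\Delta^i}(t)=0,
\qquad t\in[a,\rho^{2r}(b)],
\end{equation}
where $f_i$ stands for $L_{u_i}$ evaluated along the minimum. Our purpose is a
simpler proof of this theorem, for all $r$ and $n$.

The proof in \cite{FT}, written out for $r=3$, integrates by parts repeatedly.
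Each differentiation of the $f_i$ shortens their domain, so at each stage a
piece of the integral is split off and cancelled against the boundary terms.
A fundamental lemma, proved by cases, ends the argument. Martins and Torres
\cite{MT09} simplified this, in the nabla setting, by an induction on $r$.
Their induction rests on two first-order fundamental lemmas and two lemmas on
boundary values, and it still splits the integral at each step. Variants of it
serve for Hahn's operator \cite{BMT} and for infinite horizon problems
\cite{MT12}. A different route, through the weak maximum principle and the
exclusion of abnormal multipliers, gives an equation in integral form for
Lagrangians without shifted arguments, on arbitrary time scales
\cite{FT07,FMT}; see also \cite{HZ09}.

Here we integrate the $f_i$ instead of differentiating them, so the interval
never shrinks. We also leave the right endpoint of the variations free. By
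linear algebra, the first variation is then a combination of $r$ boundary
values, and its coefficients are the right constants of integration. A single
telescoping sum does the rest. There is no induction on the order of the
problem, no splitting of integrals, no construction of localized variations,
and no appeal to a fundamental lemma or a maximum principle.

The ingredients are classical. Integrating the coefficients of the first
variation is the idea of du Bois-Reymond \cite{dBR}, used on time scales for
$r=1$ in \cite{B}. The functions $p_i$ below are analogues of Ostrogradsky's
momenta and of the adjoint variables of \cite{FT07,FMT}. Linear multipliers
and polynomial test functions are familiar devices for $\mathbb{T}=\mathbb{R}$.
Our contribution is to combine them so that the endpoint computations of
\cite{FT,MT09} reduce to one triangular change of coordinates.

Section~\ref{sec:2} fixes the notation and the hypothesis on $\mathbb{T}$.
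In Section~\ref{sec:3} we state and prove the theorem, and then comment on its
regularity assumptions.


\section{Basic Notions and Results on Time Scales}
\label{sec:2}

Let $\mathbb{T}$ be a compact subset of $\mathbb{R}$ with minimum $a$, maximum
$b$, and at least $2r+1$ points. Intervals with endpoints in $\mathbb{T}$ are
understood to be intersected with $\mathbb{T}$. The \emph{jump operators} are
\[
\sigma(t)=\inf\{s\in\mathbb{T}:s>t\},\qquad
\rho(t)=\sup\{s\in\mathbb{T}:s<t\},
\]
with $\sigma(b)=b$ and $\rho(a)=a$. We put $\mu(t)=\sigma(t)-t$,
$f^\sigma=f\circ\sigma$ and $\mathbb{T}^{k^j}=[a,\rho^j(b)]$. Superscripts act
from left to right: $f^{\sigma\Delta}=(f^\sigma)^\Delta$.

The \emph{delta derivative} of $f:\mathbb{T}\to\mathbb{R}^n$ at
$t\in\mathbb{T}^k$ is the vector $f^\Delta(t)$, if there is one, such that for
each $\varepsilon>0$ and all $s\in\mathbb{T}$ close enough to $t$,
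\[
|f(\sigma(t))-f(s)-f^\Delta(t)(\sigma(t)-s)|\leq\varepsilon|\sigma(t)-s|.
\]
We use the following elementary facts \cite[Chapter~1]{BP}. Delta
differentiable functions are continuous and satisfy
\begin{equation}
\label{rules}
f^\sigma=f+\mu f^\Delta,\qquad
(f\cdot g)^\Delta=f^\Delta\cdot g^\sigma+f\cdot g^\Delta .
\end{equation}
A continuous function $f$ on $\mathbb{T}^{k^{j+1}}$ has an antiderivative $F$
on $\mathbb{T}^{k^j}$, unique up to a constant. The integral
$\int_s^t f\,\Delta\tau=F(t)-F(s)$ is linear in $f$, and is nonnegative if
$f\geq0$ and $s\leq t$.

As in \cite{FT}, we assume throughout that
\begin{description}
\item[(H)] there are $a_1>0$ and $a_0\in\mathbb{R}$ with
$\sigma(t)=a_1t+a_0$ for all $t\in[a,b)$.
\end{description}
If $\rho(t)=t>a$, then letting $s\uparrow t$ in $s\leq\sigma(s)\leq t$ gives
$a_1t+a_0=t$, and so $\sigma(t)=t$. Hence the formula in (H) holds on all of
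$\mathbb{T}^k$, and $\sigma(\rho(t))=t$ for every $t>a$. In particular, for
$j<2r$, if $f$ is defined on $\mathbb{T}^{k^j}$ then $f^\sigma$ is defined on
$\mathbb{T}^{k^{j+1}}$.

The delta derivative of a polynomial is again a polynomial. This follows by
induction on the degree from $(v\,t)^\Delta=(a_1t+a_0)v^\Delta+v$. We also need
the commutation rule of \cite{FT}, which we derive from the definition.

\begin{lemma}
\label{lem:comm}
If $f$ is delta differentiable, then so is $f^\sigma$, and
$f^{\sigma\Delta}=a_1f^{\Delta\sigma}$.
\end{lemma}

\begin{proof}
In the definition of $f^\Delta(\sigma(t))$, take $\sigma(s)$ as the nearby
point. This is allowed because $\sigma(s)\to\sigma(t)$ as $s\to t$. Since
$\sigma(\sigma(t))-\sigma(s)=a_1(\sigma(t)-s)$, we get
\[
|f^\sigma(\sigma(t))-f^\sigma(s)-a_1f^{\Delta\sigma}(t)(\sigma(t)-s)|
\leq a_1\varepsilon|\sigma(t)-s|
\]
for $s$ close to $t$, as required.
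\hfill $\Box$
\end{proof}


\section{Main Results}
\label{sec:3}

Let $L$ and its gradients $L_{u_0},\ldots,L_{u_r}$ be continuous on
$\mathbb{T}^{k^r}\times(\mathbb{R}^n)^{r+1}$. Denote by $\mathrm{C}^{2r}$ the
space of functions $y:\mathbb{T}\to\mathbb{R}^n$ with $y^{\Delta^{2r}}$
continuous on $\mathbb{T}^{k^{2r}}$. A function $y_*\in\mathrm{C}^{2r}$
satisfying the boundary conditions of \eqref{P} is a \emph{weak local minimum}
if $\mathcal{L}[y_*]\leq\mathcal{L}[y]$ for all such functions $y$ that are
close enough to $y_*$ in the norm
\[
\|y\|_{r,\infty}=\sum_{i=0}^r\,\sup_{t\in\mathbb{T}^{k^r}}
\bigl|y^{\sigma^{r-i}\Delta^i}(t)\bigr|.
\]

For $\eta\in\mathrm{C}^{2r}$ we write
\[
\eta_i=\eta^{\sigma^{r-i}\Delta^i}\quad(0\leq i\leq r),\qquad
\xi_i=\eta^{\sigma^{r-i}\Delta^{i-1}}\quad(1\leq i\leq r).
\]
The $\xi_i$ are defined on $[a,c]$ and the $\eta_i$ on
$[a,\rho(c)]=\mathbb{T}^{k^r}$. By Lemma~\ref{lem:comm} they are continuous,
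and
\begin{equation}
\label{chain}
\xi_i^\Delta=\eta_i,\qquad \xi_i^\sigma=a_1^{1-i}\eta_{i-1}.
\end{equation}
The boundary conditions can be read off from the $\xi_i$ (compare
\cite[Lemmas~12 and~13]{MT09}).

\begin{lemma}
\label{lem:tri}
Let $t\in[a,c]$. Then $\xi_1(t)=\cdots=\xi_r(t)=0$ if and only if
$\eta(t)=\eta^\Delta(t)=\cdots=\eta^{\Delta^{r-1}}(t)=0$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:comm}, $\xi_i(t)$ is a positive multiple of
$\eta^{\Delta^{i-1}}(\sigma^{r-i}(t))$. Removing the $r-i$ shifts one at a time
by $f^\sigma=f+\mu f^\Delta$, we write the latter as $\eta^{\Delta^{i-1}}(t)$
plus a linear combination of
$\eta^{\Delta^{i}}(t),\ldots,\eta^{\Delta^{r-1}}(t)$. The two lists are
therefore related by a triangular matrix with nonzero diagonal.
\hfill $\Box$
\end{proof}

\begin{theorem}
\label{thm}
Let $\mathbb{T}$ satisfy (H) and have at least $2r+1$ points, and let
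$L,L_{u_0},\ldots,L_{u_r}$ be continuous. Let $y_*$ be a weak local minimum for
\eqref{P}, and put
\[
f_i(t)=L_{u_i}\bigl(t,y_*^{\sigma^r}(t),y_*^{\sigma^{r-1}\Delta}(t),\ldots,
y_*^{\Delta^r}(t)\bigr).
\]
Then there are delta differentiable functions
$p_1,\ldots,p_r:[a,c]\to\mathbb{R}^n$ such that, with $p_0=0$,
\begin{equation}
\label{system}
p_r=f_r,\qquad p_{i-1}=f_{i-1}-a_1^{1-i}p_i^\Delta\quad(1\leq i\leq r)
\end{equation}
on $[a,\rho^r(b)]$. In particular, \eqref{EL} holds on $[a,\rho^{2r}(b)]$ as
soon as its terms exist, that is, if each $f_i$ is $i$ times delta
differentiable.
\end{theorem}

\begin{proof}
Let $V$ be the space of all $\eta\in\mathrm{C}^{2r}$ with
$\eta^{\Delta^j}(a)=0$ for $0\leq j<r$. On $V$ consider the linear functional
\[
\ell(\eta)=\frac{d}{d\varepsilon}\mathcal{L}[y_*+\varepsilon\eta]\Big|_{\varepsilon=0}
=\int_a^c\sum_{i=0}^r f_i\cdot\eta_i\,\Delta t .
\]
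Differentiation under the integral is justified because the $L_{u_i}$ are
uniformly continuous on compact sets. If $\xi_1(c)=\cdots=\xi_r(c)=0$, then
$y_*+\varepsilon\eta$ satisfies the boundary conditions by
Lemma~\ref{lem:tri}, so $\ell(\eta)=0$. A linear functional that vanishes on
the kernel of a linear map into $(\mathbb{R}^n)^r$ factors through that map.
Hence there are $\lambda_1,\ldots,\lambda_r\in\mathbb{R}^n$ with
\begin{equation}
\label{mult}
\ell(\eta)=\sum_{i=1}^r\lambda_i\cdot\xi_i(c)\qquad\mbox{for all }\eta\in V.
\end{equation}

Starting from $p_0=0$, define $p_1,\ldots,p_r$ on $[a,c]$ as the successive
antiderivatives
\[
p_i^\Delta=a_1^{i-1}(f_{i-1}-p_{i-1}),\qquad p_i(c)=\lambda_i .
\]
To prove \eqref{system} we need only show that $g=f_r-p_r$ vanishes. By the
product rule and \eqref{chain},
\[
(p_i\cdot\xi_i)^\Delta
=f_{i-1}\cdot\eta_{i-1}-p_{i-1}\cdot\eta_{i-1}+p_i\cdot\eta_i .
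\]
The sum over $i$ telescopes:
\begin{equation}
\label{key}
\Bigl(\sum_{i=1}^r p_i\cdot\xi_i\Bigr)^{\Delta}
=\sum_{i=0}^r f_i\cdot\eta_i-g\cdot\eta^{\Delta^r}.
\end{equation}
Integrate from $a$ to $c$. Since $\xi_i(a)=0$ by Lemma~\ref{lem:tri}, the left
side gives $\sum_i\lambda_i\cdot\xi_i(c)$, which is $\ell(\eta)$ by
\eqref{mult}. Therefore
\begin{equation}
\label{orth}
\int_a^c g\cdot\eta^{\Delta^r}\Delta t=0\qquad\mbox{for all }\eta\in V.
\end{equation}

Every $\mathbb{R}^n$-valued polynomial is $\eta^{\Delta^r}$ for some
$\eta\in V$: integrate it $r$ times from $a$. By the Weierstrass theorem, the
continuous function $g$ is a uniform limit of polynomials, so \eqref{orth}
gives $\int_a^c|g|^2\Delta t=0$. The nondecreasing function
$t\mapsto\int_a^t|g|^2\Delta\tau$ is then zero on $[a,c]$, and its delta
derivative $|g|^2$ is zero on $[a,\rho(c)]$. This proves \eqref{system}.

Finally, suppose that the derivatives in \eqref{EL} exist. Substituting each
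equation of \eqref{system} into the next, for $j=r,r-1,\ldots,0$, we obtain
\[
p_j=\sum_{i=j}^r(-1)^{i-j}a_1^{\binom{j}{2}-\binom{i}{2}}f_i^{\Delta^{i-j}}
\qquad\mbox{on }[a,\rho^{2r-j}(b)],
\]
because $\binom{j}{2}+1-j=\binom{j-1}{2}$. The case $j=0$ is \eqref{EL}.
\hfill $\Box$
\end{proof}

The proof is complete. The two remarks that follow only compare our regularity
assumptions with those of \cite{FT}.

\begin{remark}
Continuity of the $L_{u_i}$ is tacit in \cite{FT}, where it underlies the
formula for the first variation, and explicit in \cite{MT09}. Mere existence of
the partial derivatives would not suffice. Take $\mathbb{T}=\{0,1,2\}$,
$r=n=1$, zero boundary values, and
\[
L=u_0-\frac{2u_0^2u_1}{u_0^2+u_1^2},\qquad L(t,0,0)=0.
\]
Then $\mathcal{L}[y]=0$ for every admissible $y$, so $y_*=0$ is a minimum,
while $f_0=1$ and $f_1=0$.
\end{remark}

\begin{remark}
The existence of the derivatives in \eqref{EL} is taken for granted in
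\cite{FT}. It holds when $L$ has continuous partial derivatives of total order
up to $r+1$, those in $t$ being delta derivatives. Indeed, let $F(t,u)$ have
continuous partial derivatives up to order $m\geq1$ in this sense, and let $u$
have $m$ continuous delta derivatives. Then
\[
[F(t,u(t))]^\Delta=F^{\Delta_t}(t,u^\sigma(t))
+\int_0^1F_u\bigl(t,(1-h)u(t)+hu^\sigma(t)\bigr)\,dh\;u^\Delta(t).
\]
This form of P\"otzsche's chain rule \cite{Po} is the fundamental theorem of
calculus in $h$ when $\sigma(t)>t$, and the ordinary chain rule when
$\sigma(t)=t$. The functions $F^{\Delta_t}$, $F_u$, $u^\Delta$ and, by
Lemma~\ref{lem:comm}, $u^\sigma$ all have $m-1$ continuous derivatives.
Induction on $m$ now shows that $F(t,u(t))$ has $m$ continuous delta
derivatives. In this induction we let $u$ and its delta derivatives depend
continuously on parameters such as $h$, which permits differentiation under the
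integral sign. It remains to take $m=r$, $F=L_{u_i}$ and
$u=(y_*^{\sigma^r},\ldots,y_*^{\Delta^r})$, recalling that
$y_*\in\mathrm{C}^{2r}$.
\end{remark}


\end{document}
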